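# On the Convergence of Stochastic Lagrangian Reachability: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorems for *Stochastic Lagrangian Reachability* (SLR), the method of Gruenbacher et al. (2021) for verifying Neural ODEs. The original analysis asks whether a changing family of random spherical caps covers a global optimizer. We ask only whether a sample falls into one fixed set. A one-line inequality shows that every visited point either lies in this set or bounds its measure from below. For every tolerance $\mu>1$, this yields the published iteration bound with its exact constant. It also gives a valid stopping rule and lowers the exponent in the asymptotic rate from $2n$ to $n-1$. At the endpoint $\mu=1$, the published bound is undefined, and we show that the limit statement is false.

## Introduction

A Neural ODE (Chen et al. 2018) is a differential equation whose vector field is a neural network. Verifying one means enclosing all states that it can reach from a ball of initial states. SLR does this by sampling the boundary of the ball, improving some samples by gradient descent, and multiplying the largest observed distance from the central trajectory by a tolerance $\mu$.

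The main result of Gruenbacher et al. (2021) has two parts. The probability that the resulting ellipsoid is conservative tends to one (their Theorem 2). It is at least $1-\gamma$ after an explicit number $N_{max}$ of iterations (their Theorem 3).

Their proof builds a safety cap around each sample and expresses the probability of covering an optimizer as a product over these caps. It then bounds all cap radii from below, and cites outside results for the cap area and the asymptotics. The product step treats the radii as fixed, although they depend on the samples. The number $N_{max}$ is also random, because it is computed from the first sample.

Our proof uses the deterministic set $G$ of points that would already give a conservative radius on their own. A visited point inside $G$ settles the problem. A visited point outside $G$ has a small distance value, so the budget computed from it is large enough to hit $G$ with probability at least $1-\gamma$.

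**Summary of results.**

- One inequality bounds the measure of $G$ (Theorem 1). The convergence guarantee (Theorem 2) and the convergence rate (Theorem 3) follow in a few lines each, without safety regions, conditioning, or cited lemmas.
- The budget may be computed from any visited point, even one chosen after seeing the run. The published theorem is the case of the first sample.
- One example shows that $\mu=1$ must be excluded, and that the product formula is not a valid stopping rule (Proposition 4). The main proof does not use this example.

## Related Work

**Global optimization.** The bound $(1-p)^N$ for missing a near-optimal set of measure $p$ is the classical analysis of pure random search (Brooks 1958; Solis and Wets 1981). For a Lipschitz objective, that set contains a ball around the optimizer, which gives a sample count whose exponent is the dimension of the domain; see Malherbe and Vayatis (2017). Our Theorem 2 and the exponent $n-1$ are instances of this argument. Applied directly to a relative tolerance, it gives a budget that involves the unknown optimum. What we add is the comparison between that budget and the observable, random budget of SLR.

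**Data-dependent budgets.** Adaptive RANSAC recomputes its budget from the best outcome so far, which underestimates the chance of success (Hartley and Zisserman 2004, Section 4.7). Theorem 3 uses the same principle, but needs the underestimate only at points that have not yet succeeded.

**Stochastic reachability.** The reduction to the sphere, the formula for $N_{max}$, and the comparison of a cap with a flat disc are due to Gruenbacher et al. (2021). GoTube (Gruenbacher et al. 2022) extends their cap argument to estimated Lipschitz constants and assumes $\mu>1$. Lew et al. (2022) and Liu et al. (2026) use covering arguments for the different goal of Hausdorff accuracy. We know of no other proof of the SLR bound.

*Table 1: Sampling arguments compared.*

| Analysis | Event studied | Accuracy | Sample count |
|---|---|---|---|
| Pure random search | a sample hits one fixed set | additive | fixed in advance |
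| Lew et al.; Liu et al. | samples hit every ball of a cover | Hausdorff | fixed in advance |
| SLR; GoTube | random caps cover an optimizer | relative | data-dependent |
| This paper | a sample hits one fixed set | relative | data-dependent |

## Setup

**Neural ODE and reachset.** Let $\mathcal B_0\subset\mathbb R^n$, $n\ge2$, be the closed Euclidean ball with center $x_0$ and radius $\delta_0$. Let $S$ be its boundary and $\sigma$ the uniform probability measure on $S$. Fix a target time and a positive definite metric $M$, and let $\chi$ be the flow map to that time. As in the original analysis, $\chi$ is a homeomorphism and is evaluated exactly. Put

$$d(x)=\|\chi(x)-\chi(x_0)\|_M,\qquad D=\max_{x\in\mathcal B_0}d(x).$$

Since $\chi$ is open, the maximum is attained at some $x^\star\in S$. Since $\chi$ is injective, $d>0$ on $S$. An ellipsoid with center $\chi(x_0)$ and metric $M$ contains $\chi(\mathcal B_0)$ exactly when its radius is at least $D$.

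**Definition 1 (Local Lipschitz Constant).** We are given $\lambda>0$ such that $|d(x)-d(y)|\le\lambda\|x-y\|$ for all $x,y\in S$.

**The algorithm.** SLR draws independent samples $X_1,X_2,\dots$ from $\sigma$. It starts a gradient descent from each sample that lies outside its current safety regions. Let $\mathcal V_N$ be the finite set of samples and descent endpoints after $N$ iterations, with the loop continued indefinitely. The only property of $\mathcal V_N$ that we need is

$$\{X_1,\dots,X_N\}\subseteq\mathcal V_N\subseteq S. \tag{1}$$

Write $\bar d_N=\max_{v\in\mathcal V_N}d(v)$. The run *succeeds at $N$* if $\mu\bar d_N\ge D$. In that case $D\le\mu\bar d_N\le\mu D$, so the radius $\mu\bar d_N$ is conservative and within a factor $\mu$ of the best one.

The original paper minimizes the loss $L=-d$. In its notation $\bar m_N=-\bar d_N$ and $m^\star=-D$, and success reads $\mu\bar m_N\le m^\star$.

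**Definition 2 (Budget).** Let $\mu>1$ and $\gamma\in(0,1)$. For $v\in S$, put

$$r(v)=\frac{(\mu-1)\,d(v)}{\lambda}.$$

If $r=r(v)<2\delta_0$, let

$$\rho(r)=r\sin\Big(\frac\pi2-\arcsin\frac r{2\delta_0}\Big)=r\sqrt{1-\frac{r^2}{4\delta_0^2}},$$

$$q(v)=\frac1{2\sqrt\pi}\,\frac{\Gamma(n/2)}{\Gamma((n+1)/2)}\Big(\frac{\rho(r)}{\delta_0}\Big)^{n-1},\qquad b(v)=\frac{\ln\gamma}{\ln(1-q(v))}.$$

If $r(v)\ge2\delta_0$, this formula is undefined, and we set $b(v)=1$.

The quantities in the original theorem are exactly $r_{bound}=r(X_1)$ and $N_{max}=b(X_1)$.

Let $\omega_k=\pi^{k/2}/\Gamma(k/2+1)$ be the volume of the unit ball in $\mathbb R^k$. Then

$$q(v)=\frac{\omega_{n-1}\,\rho(r)^{n-1}}{n\,\omega_n\,\delta_0^{\,n-1}}. \tag{2}$$

This is the volume of a flat $(n-1)$-dimensional disc of radius $\rho(r)\le\delta_0$, divided by the area of $S$. In particular, $0<q(v)<1$.

## Main Results

We first bound the measure of the set that the search has to hit, and then derive both convergence theorems. Complete proofs are in the Appendix.

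### The Target Region

Define

$$G=\{x\in S:\ \mu\,d(x)\ge D\},\qquad p=\sigma(G).$$

The algorithm does not know $G$ or $p$, but neither is random. The run succeeds at $N$ exactly when $\mathcal V_N$ meets $G$.

**Theorem 1 (Size of the Target Region).** *Let $\mu>1$. Then $p>0$, and every $v\in S\setminus G$ satisfies $r(v)<2\delta_0$ and $q(v)\le p$.*

*Proof sketch:* If $v\notin G$, the cap of radius $r(v)$ around $x^\star$ lies in $G$. This cap is at least as large as its flat base.

### Stochastic Guarantees

**Theorem 2 (Convergence Guarantee).** *Let $\mu>1$. Then*

$$\Pr(\mu\bar d_N\ge D)\ \ge\ 1-(1-p)^N\ \longrightarrow\ 1\qquad(N\to\infty).$$

*In particular, every confidence level $1-\gamma<1$ is reached at a finite $N$.*

*Proof sketch:* Failure requires all $N$ samples to miss $G$.

### Convergence Rate

**Theorem 3 (Convergence Rate).** *Let $\mu>1$ and $\gamma\in(0,1)$. With probability at least $1-\gamma$, the run succeeds at every $N$ such that $N\ge b(v)$ for some $v\in\mathcal V_N$. In particular,*

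$$\Pr\big(\mu\,\bar d_{\lceil N_{max}\rceil}\ge D\big)\ge1-\gamma. \tag{3}$$

*Moreover, if $r_{bound}\le\delta_0/2$, then*

$$N_{max}\ \le\ 2n\Big(\frac{4\delta_0}{3\,r_{bound}}\Big)^{n-1}\ln\frac1\gamma\ \le\ \Big(\frac{\delta_0}{r_{bound}}\Big)^{2n}\ln\frac1\gamma. \tag{4}$$

*Proof sketch:* Either $v\in G$, or Theorem 1 shows that $N$ is at least the deterministic number of samples needed to hit $G$ with probability $1-\gamma$.

Equation (3) is the published finite-sample guarantee. Its probability is over the whole run, including $X_1$. Equation (4) gives the published rate $\mathcal O(-\ln\gamma\,(\delta_0/r_{bound})^{2n})$, with constant one in every dimension.

### Computational Complexity

Theorem 3 supplies an explicit exit test: stop at the first $N$ with

$$N\ge\min_{v\in\mathcal V_N}b(v),$$

and return the radius $\mu\bar d_N$. Since $X_1\in\mathcal V_N$, the loop always ends within $\lceil N_{max}\rceil$ iterations. Its output is conservative with probability at least $1-\gamma$. For a reachtube with $k$ time steps, using $\gamma/k$ at each step gives confidence $1-\gamma$ for all steps together, by the union bound.

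### Scope of the Guarantees

**Obtaining $\lambda$.** A bound on the Jacobian norm of $\chi$ over the convex set $\mathcal B_0$, taken from the Euclidean norm to $\|\cdot\|_M$, satisfies Definition 1. A bound over $S$ alone controls $d$ only with respect to arc length, and satisfies Definition 1 after multiplication by $\pi/2$.

Alternatively, keep such a bound as $\lambda$, and use $\rho(r)=\delta_0\sin(r/\delta_0)$ with the threshold $\pi\delta_0$ in place of $2\delta_0$. The same proofs then apply to geodesic caps. Equation (4) is unchanged, since $\sin t\ge3t/4$ on $[0,1/2]$.

**Safety regions.** SLR surrounds a visited point $v$ by a cap of radius $(\mu\bar d_N-d(v))/\lambda_v$, where $\lambda_v\le\lambda$ is a Lipschitz constant of $d$ on that cap. The cap is safe because $d\le d(v)+(\mu\bar d_N-d(v))=\mu\bar d_N$ on it. This is the content of Theorem 1 of the original paper, and our proofs do not use it.

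Let $C_{i,N}$ be this cap around $X_i$. The original analysis measures confidence by

$$P_N=1-\prod_{i=1}^N\big(1-\sigma(C_{i,N})\big).$$

One might hope to stop as soon as $P_N\ge1-\gamma$, or to allow $\mu=1$ as the original statements do. Neither is possible in general.

**Proposition 4 (Limits of the Guarantees).** *There are a planar ODE with an analytic, globally Lipschitz field and a learning rate for which the following hold.*

*(a) If $\mu=1$, the probability of success is zero for every $N$.*

*(b) Fix $\gamma\in(0,1)$ and stop SLR at the first $N$ with $P_N\ge1-\gamma$. Then the probability of success tends to zero as $\mu\downarrow1$.*

*Proof sketch:* Finitely many descent steps almost surely miss the exact optimum, while $P_N$ reaches $1-\gamma$ by a finite time that does not depend on $\mu$.

At $\mu=1$ we also have $r_{bound}=0$, so the formula for $N_{max}$ divides by $\ln1$. Thus $\mu>1$ is the full range in which the two convergence theorems hold.

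## Conclusions and Future Work

The convergence of SLR follows from the classical analysis of random search and one observation: a point that has not solved the problem yields a sufficient sample budget. The proof uses only (1), so it applies with any local optimizer, or with none. A natural next step is a valid stopping rule that uses all observed values and local Lipschitz constants. By Proposition 4, such a rule cannot simply be the product formula.

## References

Brooks, S. H. 1958. A discussion of random methods for seeking maxima. *Operations Research* 6: 244–251.

Chen, R. T. Q.; Rubanova, Y.; Bettencourt, J.; and Duvenaud, D. 2018. Neural ordinary differential equations. In *NeurIPS*.

Gruenbacher, S.; Hasani, R.; Lechner, M.; Cyranka, J.; Smolka, S. A.; and Grosu, R. 2021. On the verification of Neural ODEs with stochastic guarantees. In *AAAI*. arXiv:2012.08863.

Gruenbacher, S.; Lechner, M.; Hasani, R.; Rus, D.; Henzinger, T. A.; Smolka, S. A.; and Grosu, R. 2022. GoTube: Scalable stochastic verification of continuous-depth models. In *AAAI*. arXiv:2107.08467.

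Hartley, R.; and Zisserman, A. 2004. *Multiple View Geometry in Computer Vision*, 2nd edition. Cambridge University Press.

Lew, T.; Janson, L.; Bonalli, R.; and Pavone, M. 2022. A simple and efficient sampling-based algorithm for general reachability analysis. In *L4DC*. arXiv:2112.05745.

Liu, J.; Tabbara, I.; Sibai, H.; and Mallada, E. 2026. Fundamental limits of sampling-based reachability: Geometry and flow distortion. arXiv:2610.40473.

Malherbe, C.; and Vayatis, N. 2017. Global optimization of Lipschitz functions. In *ICML*. arXiv:1703.02628.

Solis, F. J.; and Wets, R. J.-B. 1981. Minimization by random search techniques. *Mathematics of Operations Research* 6(1): 19–30.

## Appendix

### Proofs of the Convergence Theorems

**Proof of Theorem 1 (Size of the Target Region).** Since $\mu\,d(x^\star)>D$, the set $G$ contains a neighborhood of $x^\star$ in $S$. Hence $p>0$.

Let $v\notin G$, so that $\mu\,d(v)<D$, and write $r=r(v)$. Every point of the cap $C=\{x\in S:\|x-x^\star\|\le r\}$ satisfies

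$$\mu\,d(x)\ \ge\ \mu(D-\lambda r)\ =\ \mu D-(\mu-1)\,\mu\,d(v)\ >\ \mu D-(\mu-1)D\ =\ D.$$

Thus $C\subseteq G$. In particular $v\notin C$, which forces $r<2\delta_0$.

The cap has angular radius $\theta=2\arcsin\frac{r}{2\delta_0}$. Its orthogonal projection along $x^\star-x_0$ therefore contains a disc of radius $\delta_0\sin\theta=\rho(r)$. Projection does not increase area, so (2) gives $q(v)\le\sigma(C)\le p$. ∎

**Proof of Theorem 2 (Convergence Guarantee).** By (1), failure at $N$ implies $X_1,\dots,X_N\notin G$. This has probability $(1-p)^N$, and $p>0$. ∎

**Proof of Theorem 3 (Convergence Rate).** Let $K$ be the least positive integer with $(1-p)^K\le\gamma$. It is deterministic, so with probability at least $1-\gamma$ one of $X_1,\dots,X_K$ lies in $G$. Assume this event, and let $v\in\mathcal V_N$ with $N\ge b(v)$.

If $v\in G$, the run succeeds at $N$. If $v\notin G$, Theorem 1 gives

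$$(1-p)^N\le(1-q(v))^{N}\le(1-q(v))^{b(v)}=\gamma.$$

Then $N\ge K$, so $\mathcal V_N$ contains $X_1,\dots,X_K$, and the run again succeeds at $N$. Taking $v=X_1$ gives (3).

For (4), write $r=r_{bound}\le\delta_0/2$, so that $\rho(r)\ge3r/4$. The unit ball fits in a cylinder of radius one and height two, so $\omega_n\le2\omega_{n-1}$. Using $-\ln(1-q)\ge q$ and (2),

$$\frac{N_{max}}{\ln(1/\gamma)}\ \le\ \frac1{q(X_1)}\ \le\ 2n\Big(\frac43\Big)^{n-1}\Big(\frac{\delta_0}r\Big)^{n-1}.$$

Bernoulli's inequality gives $n\le2(3/2)^{n-1}$. Hence $2n(4/3)^{n-1}\le2^{n+1}\le(\delta_0/r)^{n+1}$, which proves the second inequality in (4). ∎

### The Counterexample

**Proof of Proposition 4 (Limits of the Guarantees).** Take $\dot u=0$, $\dot w=1-\cos u$ over one unit of time, starting from the unit disc centered at the origin. Then $\chi(u,w)=(u,\,w+1-\cos u)$. Its Jacobian at the origin is the identity, so the metric of SLR is $M=I$. The Jacobian has norm at most $2$ everywhere, so we take $\lambda=2$.

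The loss $L(\varphi)=-d(\cos\varphi,\sin\varphi)$ is analytic, periodic, and negative. It is nonconstant, since $L(0)<-1=L(\pi/2)$. It therefore has finitely many minimizers per period.

Choose a learning rate $0<\alpha<1/\max|L''|$. The descent in SLR iterates $g(\varphi)=\varphi-\alpha L'(\varphi)$ until the relative change in $L$ is at most a fixed $\epsilon>0$. Taylor's theorem gives $L(g(\varphi))\le L(\varphi)-\frac\alpha2L'(\varphi)^2$. The losses thus decrease to a negative limit, and the descent stops after finitely many steps. The map $g$ is strictly increasing and fixes every minimizer, so it never sends a non-minimizer to a minimizer.

Let $Y_i$ be the endpoint of the descent from $X_i$, whether or not SLR runs that descent. Put $Z_N=\max_{i\le N}d(Y_i)$. This does not depend on $\mu$, and almost surely

$$\bar d_N\le Z_N<D\quad\text{for all }N.$$

This proves (a).

For (b), choose $\min_Sd<a<a'<D$. Let $s>0$ be the measure of a cap of radius $(a'-a)/2$, and choose $k\ge1$ with $(1-s)^k\le\gamma$. Let $J$ be the first index by which at least one sample has $d\ge a'$ and at least $k$ samples have $d\le a$. Then $J$ is almost surely finite and does not depend on $\mu$.

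At iteration $J$, each of those $k$ samples has safety radius at least $(a'-a)/2$. Hence $P_J\ge1-\gamma$, and the loop stops no later than $J$. Success therefore requires $\mu Z_J\ge D$. As $\mu\downarrow1$, the probability of this event decreases to $\Pr(Z_J\ge D)=0$. ∎
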